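\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{Testing composite null hypotheses under hidden Markov dependence: optimal root-$m$ rates for the FDR and power of the maximum likelihood procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicability analysis asks which of $m$ features carry a signal in every one of $n$ studies. For two studies, Lyu, Zhang and Cao (2024) fitted a hidden Markov model (HMM) with monotone non-null densities by maximum likelihood. They showed that the resulting procedure, CoHiM, controls the false discovery rate (FDR) as $m\to\infty$, and they left convergence rates open. We determine these rates for every fixed $n$ and under weaker conditions. The maximum likelihood estimator recovers the transition matrix and the non-null distribution functions at rate $m^{-1/2}$. The FDR of CoHiM exceeds its nominal level $q$ by at most $Cm^{-1/2}$, and its power is at least the oracle power minus $Cm^{-1/2}$. These bounds need no smoothness, boundedness or margin assumption, and we prove matching minimax lower bounds. We also show that the pairwise e-value extension of CoHiM controls the FDR only at level $nq/2$, where the factor $n/2$ is sharp. A corrected rule restores level $q$ with $\lceil n/2\rceil$ pairwise fits.
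\end{abstract}

\noindent\textbf{Keywords:} Composite null hypotheses, false discovery rate, hidden Markov model, Marshall's lemma, minimax rate, nonparametric maximum likelihood estimation

\section{Introduction}

A feature fails to replicate when it is null in at least one of several studies, so the null hypothesis of replicability analysis is composite. In genome-wide association studies a very large number of such hypotheses are tested at once, and the signals occur in clusters. Empirical Bayes procedures exploit both facts by ranking the features according to estimated posterior null probabilities. Their error rates then depend on the accuracy of the fitted model.

For independent features, this approach was developed by Heller and Yekutieli (2014); Bogomolov and Heller (2023) review the area. Lei, Li and Cao (2026) use monotone non-null densities and prove an $m^{-1/3}$ Hellinger rate for the fitted mixture density, together with asymptotic FDR control. Liu and Lin (2026) obtain asymptotic control for rules based on the largest $p$-value. For simple nulls and independent $p$-values, Soloff, Xiang and Fithian (2024) control the local FDR with a Grenander-type rule and find its regret under smoothness conditions.

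Under HMM dependence, the local index of significance was introduced by Sun and Cai (2009) and carried over to two studies by Wang and Zhu (2019), both with parametric densities. Abraham, Castillo and Gassiat (2022) proved asymptotic FDR control and optimality for nonparametric two-state models. Zhao and Sun (2023) obtain finite-sample control for simple nulls by a different, conformal, procedure. The closest work is Lyu, Zhang and Cao (2024), abbreviated LZC below. Their procedure CoHiM uses the maximum likelihood estimator (MLE) of a four-state HMM with monotone densities. They prove consistency of the MLE (their Theorem 3.1) and asymptotic FDR control (their Theorem 3.3), and they state an extension to $n$ studies based on pairwise e-values (their Theorem 3.4). They give no result on power and list the rate of the MLE as an open problem.

Existing bounds for plug-in posterior probabilities in nonparametric HMMs pass through the error in the densities (De Castro, Gassiat and Le Corff, 2017; Gassiat, Kaddouri and Naulet, 2023). For monotone densities, the minimax $L_1$ error is of order at least $m^{-1/3}$ even when the states are observed (Birg\'e, 1987). Root-$m$ rates for the transition matrix are known for moment estimators (Abraham, Gassiat and Naulet, 2023), but we know of none for the shape-constrained MLE.

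In this paper we show that CoHiM does not pay the price of density estimation. There are four contributions.
\begin{enumerate}
\item The MLE estimates the transition matrix and the non-null distribution functions at rate $m^{-1/2}$. Its worst-case rate in the Hellinger metric of LZC is $m^{-1/4}$, up to a factor $(\log m)^{1/2}$ (Theorem \ref{thm:mle}).
\item The excess FDR and the loss of power of CoHiM are at most $Cm^{-1/2}$, for every $m$ and uniformly over the model class (Theorem \ref{thm:fdr}). This is our main result.
\item These rates are minimax optimal (Theorem \ref{thm:lower}).
\item The $n$-study theorem of LZC does not hold as stated. We find the sharp inflation factor and give a valid rule whose cost is linear in $n$ (Theorem \ref{thm:pair}).
\end{enumerate}
Table \ref{tab} compares the main result with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Guarantees for data-driven step-up procedures based on posterior null probabilities. Power loss is measured against the oracle procedure.}\label{tab}
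\begin{tabular}{lllllc}
\toprule
 & Null & Features & Non-null densities & FDR & Power loss\\
\midrule
Sun and Cai & simple & HMM & parametric & $q+o(1)$ & $o(1)$\\
Abraham et al.\ (2022) & simple & HMM & smooth & $q+o(1)$ & $o(1)$\\
Lei et al. & composite & independent & monotone & $q+o(1)$ & --\\
LZC, $n=2$ & composite & HMM & monotone & $q+o(1)$ & --\\
Theorem \ref{thm:fdr}, any $n$ & composite & HMM & monotone & $q+Cm^{-1/2}$ & $Cm^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The proofs use several known ideas. Theorem \ref{thm:mle} is a hidden-state analogue of the lemma of Marshall (1970) for the Grenander estimator. Score equations in piecewise constant directions come from the theory of interval censoring (Geskus and Groeneboom, 1996). We also use forgetting of the posterior chain (Douc, Moulines and Ryd\'en, 2004), identification from three consecutive observations (Gassiat, Cleynen and Robin, 2016), and exponentially powerful tests (Douc et al., 2011). Two steps are, to our knowledge, new. One turns the first-order inequalities of the MLE into a linear error bound. The other compares sums of true and estimated posterior probabilities over all thresholds without a margin condition.

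\section{Methodology}

\subsection{Problem setup}\label{sec:setup}

Fix $n\ge1$. Let $y_{ij}$ be the $p$-value of feature $j\le m$ in study $i\le n$, and let $\theta_{ij}\in\{0,1\}$ indicate a true signal. The states $s_j=(\theta_{1j},\dots,\theta_{nj})$ form a stationary Markov chain on $\{0,1\}^n$ with transition matrix $A=(a_{ss'})$ and stationary law $\pi$. Given the states, the $p$-values are independent. If $\theta_{ij}=0$, then $y_{ij}$ is uniform. If $\theta_{ij}=1$, it has a non-increasing density $f_i$ on $(0,1]$ with distribution function $F_i$. With $\one=(1,\dots,1)$, we test
\[
H_{0j}:\ s_j\ne\one,\qquad j=1,\dots,m.
\]
For a rejection set $\R$, let $V(\R)$ be the number of true nulls in $\R$, and put
\[
{\rm FDP}(\R)=\frac{V(\R)}{|\R|\vee1},\qquad {\rm FDR}(\R)=\E\,{\rm FDP}(\R),\qquad {\rm Pow}(\R)=\frac{\E\{|\R|-V(\R)\}}{m\pi_\one}.
\]

\subsection{Estimation and testing procedure}

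Write $\phi=(\pi,A,f_1,\dots,f_n)$, with true value $\phi^*$. The likelihood is
\[
p_\phi(y)=\sum_{s_1,\dots,s_m}\pi_{s_1}\prod_{j=2}^m a_{s_{j-1}s_j}\prod_{i,j}f_i(y_{ij})^{\theta_{ij}}.
\]
It is maximized over all stochastic matrices $A$, all laws $\pi$ with $\pi A=\pi$, and all non-increasing densities. One may replace $f_i$ by the smallest non-negative non-increasing function with the same values at the data, and renormalize, without lowering the likelihood. The maximum is therefore attained with each $f_i$ a mixture of the uniform densities on $(0,y_{ij}]$, $j\le m$. Let $\widehat\phi$ be any such maximizer. The endpoints that receive positive weight are the \emph{knots} of $\widehat f_i$.

The replicability local index of significance is $T_j^\phi=\PP_\phi(s_j\ne\one\mid y)$. Put $T_j=T_j^{\phi^*}$ and $\widehat T_j=T_j^{\widehat\phi}$. Let $\R_r$ and $\widehat\R_r$ consist of the $r$ indices with the smallest $T_j$ and $\widehat T_j$, respectively, with ties broken by the index. Define
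\[
\Sigma(r)=\sum_{j\in\R_r}T_j,\qquad \widehat\Sigma(r)=\sum_{j\in\widehat\R_r}\widehat T_j.
\]
At level $q\in(0,1)$, the procedure rejects
\begin{equation}\label{eq:stepup}
\widehat\R=\widehat\R_{\widehat R},\qquad \widehat R=\max\{r\ge0:\widehat\Sigma(r)\le qr\}.
\end{equation}
For $n=2$ this is the CoHiM rule (2.9) of LZC. The oracle rejects $\R^*=\R_{R^*}$, where $R^*=\max\{r\ge0:\Sigma(r)\le qr\}$.

\subsection{Pairwise procedures for many studies}\label{sec:pair}

Fitting $2^n$ states is costly when $n$ is large. For a pair of studies $\{k,\ell\}$, let $\R^{k\ell}(t)$ be the output of \eqref{eq:stepup} at level $t$, computed from that pair alone. Let $\widehat V^{k\ell}(t)$ be the sum of the pair's $\widehat T_j$ over this set, and let $\widehat\nu^{k\ell}$ be the pair's estimated null proportion. Write $\R(t)$ for the intersection of the sets $\R^{k\ell}(t)$ over the pairs in use. Fix $q_-\in(0,q)$.

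Algorithm 2 of LZC uses all pairs. It applies the e-BH procedure of Wang and Ramdas (2022) to the values
\[
\min_{k<\ell}\ m\,\widehat\nu^{k\ell}I\{j\in\R^{k\ell}(t)\}/\widehat V^{k\ell}(t),\qquad j=1,\dots,m.
\]
This rejects $\R(t)$ if
\begin{equation}\label{eq:ebh}
\widehat V^{k\ell}(t)\le q\,\widehat\nu^{k\ell}|\R(t)|\quad\text{for all }k<\ell,
\end{equation}
and rejects nothing otherwise. The algorithm takes the largest $\R(t)$, $t\in[q_-,q]$, subject to the stronger requirement
\begin{equation}\label{eq:select}
t\,|\R^{k\ell}(t)|\le q\,\widehat\nu^{k\ell}|\R(t)|\quad\text{for all }k<\ell,
\end{equation}
and it uses $t=q$ if no $t$ qualifies. We call this the \emph{minimum rule}.

We propose the following \emph{covering rule}. Fix weights $\omega_{k\ell}=\omega_{\ell k}\in[0,1]$ with $\sum_{\ell\ne k}\omega_{k\ell}\ge1$ for every $k$, and use only the pairs of positive weight. Reject the largest $\R(t)$, $t\in[q_-,q]$, such that
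\begin{equation}\label{eq:cover}
\sum_{k<\ell}\omega_{k\ell}\widehat V^{k\ell}(t)\le q\,|\R(t)|,
\end{equation}
and reject nothing if no $t$ qualifies. One choice gives weight one to $\lceil n/2\rceil$ pairs that cover all the studies.

\section{Theory}

\subsection{Notations}

For an array $B$, let $|B|$ be its largest absolute entry. Define
\[
\|\phi-\phi'\|=\max\Big\{|A-A'|,\ \max_i\sup_t|F_i(t)-F_i'(t)|\Big\},\qquad d_H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2.
\]
Let $\one^{(i)}$ be the state whose only zero is in position $i$. For the two-sided stationary model, let $T^\infty$ be the conditional probability of $s_0\ne\one$ given all the $p$-values. The symbols $\E$ and $\PP$ without a subscript refer to $\phi^*$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and on the number $\varepsilon$ below. They may change from line to line.

\subsection{Convergence rate of the maximum likelihood estimator}

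We use the following conditions, for some $\varepsilon\in(0,1)$.

\medskip
\noindent(A1) Every entry of $A^*$ is at least $\varepsilon$.

\smallskip
\noindent(A2) For each $i$, $\sup_t\{F_i^*(t)-t\}\ge\varepsilon$. The two rows of $A^*$ indexed by $\one$ and $\one^{(i)}$ contain a $2\times2$ minor of absolute value at least $\varepsilon$, and so do the two columns with these indices.

\smallskip
\noindent(A3) For each $i$, $\int f_i^*\log f_i^*\le1/\varepsilon$.

\smallskip
\noindent(A4) $\E(q-T^\infty)_+\ge\varepsilon$.
\medskip

Condition (A4) is used only for testing. It ensures that the oracle rejects a positive fraction of the hypotheses.

LZC work under their Conditions (C1)--(C5), and they take $A^*$ to have full rank for identifiability (their Section 3.1). Every such model satisfies (A1)--(A4) for some $\varepsilon$. Indeed, (A1) is part of (C2), and (A3) follows from (C3). Condition (A2) holds whenever $A^*$ is nonsingular and no $f_i^*$ is uniform. For (A4), their (C2) gives $a^*_{ss'}\ge\varepsilon_0$ and $f_i^*(0+)>2(2-q)/(\varepsilon_0^2q)$. When both $p$-values of a feature are small enough, conditioning on the neighboring states bounds its posterior null odds by
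\[
\frac{1+f_1^*+f_2^*}{\varepsilon_0^2f_1^*f_2^*}\le\frac{3q}{4-2q}<\frac q{1-q}.
\]

Some rank condition is unavoidable. If all rows of $A^*$ coincide, one can mix a small uniform component into $f_1^*$ and adjust $\pi^*$ without changing the law of the data. Our conditions allow the densities to be unbounded, to jump, and to be flat or zero on intervals. They also allow $T^\infty$ to have atoms.

\begin{theorem}\label{thm:mle}
Under (A1)--(A3), for every $m\ge2$,
\[
\E\|\widehat\phi-\phi^*\|+\E|\widehat\pi-\pi^*|\le Cm^{-1/2}.
\]
If also $\int(f_i^*)^{1+\varepsilon}\le1/\varepsilon$, then $\E\,d_H^2(\widehat f_i,f_i^*)\le Cm^{-1/2}\log m$.
\end{theorem}

\subsection{FDR control and oracle power}

Let ${\rm cFDR}(\R)=\sum_{j\in\R}T_j/(|\R|\vee1)$, which is the conditional mean of the FDP given the data. The oracle is the most powerful procedure with ${\rm cFDR}\le q$. To see this, note that such a set has size $r\le R^*$. Its conditional mean number of true discoveries is at most $r-\Sigma(r)$, which is non-decreasing in $r$.

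The link between estimation and testing is a bound that holds at all thresholds at once. Define
\[
\Xi=\frac1m\max_{r\le m}\bigg\{\Big|\sum_{j\in\widehat\R_r}(T_j-\widehat T_j)\Big|+\Big|\sum_{j\in\R_r}(T_j-\widehat T_j)\Big|+\Big|V(\widehat\R_r)-\sum_{j\in\widehat\R_r}T_j\Big|\bigg\}.
\]

\begin{proposition}\label{prop:cal}
Under (A1)--(A3), $\E\,\Xi\le Cm^{-1/2}$.
\end{proposition}

\begin{theorem}\label{thm:fdr}
Under (A1)--(A4), for every $m\ge2$, procedure \eqref{eq:stepup} satisfies
\[
\E\{{\rm FDP}(\widehat\R)-q\}_+\le Cm^{-1/2},\qquad {\rm Pow}(\widehat\R)\ge{\rm Pow}(\R^*)-Cm^{-1/2}.
\]
In particular, ${\rm FDR}(\widehat\R)\le q+Cm^{-1/2}$. If also $\pi^*_\one\le1-q-\varepsilon$, then $\E|{\rm FDP}(\widehat\R)-q|\le Cm^{-1/2}$.
\end{theorem}

The FDP fluctuates even when $\phi^*$ is known. To isolate the cost of estimation, consider the risk
\[
\mathcal L(\R,\phi^*)=\max\big[\E\{{\rm cFDR}(\R)-q\}_+,\ {\rm Pow}(\R^*)-{\rm Pow}(\R)\big].
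\]
It is zero for the oracle. By Jensen's inequality, it is at most the larger of the two errors bounded in Theorem \ref{thm:fdr}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<q<3/4$. Let $\Phi_\varepsilon$ be the set of parameters that satisfy all the assumptions appearing in Theorems \ref{thm:mle} and \ref{thm:fdr}. There are $\varepsilon,c>0$, depending on $n$ and $q$, such that for all large $m$ each of
\[
\inf_{\R}\sup_{\phi^*\in\Phi_\varepsilon}\mathcal L(\R,\phi^*),\qquad
\inf_{\tilde\phi}\sup_{\phi^*\in\Phi_\varepsilon}\E\|\tilde\phi-\phi^*\|,\qquad
\inf_{\tilde f_1}\sup_{\phi^*\in\Phi_\varepsilon}\E\,d_H^2(\tilde f_1,f_1^*)
\]
is at least $cm^{-1/2}$. The infima run over all procedures and estimators.
\end{theorem}

We now turn to the pairwise procedures. Here the constants may also depend on $q_-$.

\begin{theorem}\label{thm:pair}
Suppose that each pair of studies in use follows the two-study model of Section \ref{sec:setup} and satisfies (A1)--(A4) with $q_-$ in place of $q$.
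\begin{enumerate}
\item[(a)] The covering rule satisfies $\E({\rm FDP}-q)_+\le Cm^{-1/2}$.
\item[(b)] The minimum rule satisfies $\E({\rm FDP}-nq/2)_+\le Cm^{-1/2}$.
\item[(c)] Let $n\ge3$, $\beta<1$ and $q_-=q/\{n(n-1)\}$, the value recommended by LZC. For all sufficiently small $q$, there is a model that satisfies the assumptions of their Theorem 3.4 and in which the minimum rule has $\liminf_m{\rm FDR}\ge\beta nq/2$. For $n=5$ and $q=0.05$, there is such a model with $\liminf_m{\rm FDR}>0.08$.
\end{enumerate}
\end{theorem}

The gap in the argument of LZC lies in Step 3 of the proof of their Theorem 3.4. Each null feature is assigned there to a random pair in which it is null, and this assignment is taken to preserve the conditional law of the pair's state. However, the state $(0,\dots,0)$ is assigned to a given pair with probability $2/\{n(n-1)\}$. The state $\one^{(i)}$ is assigned to a given pair containing $i$ with probability $1/(n-1)$, which is larger by the factor $n/2$.

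\section{Concluding remarks}

Monotonicity makes each decision a function of bounded variation of each $p$-value. The FDR and the power therefore depend on the fitted densities only through the error in their distribution functions, and the MLE makes this error of order $m^{-1/2}$ without any tuning parameter.

Some limitations remain. As in LZC, the theory concerns a global maximizer of the likelihood, which the EM algorithm need not find. The constants depend on $n$ and $\varepsilon$, so we do not cover a growing number of studies or a vanishing proportion of signals. We make no optimality claim for the covering rule. Finally, our lower bounds use densities with flat pieces, and faster rates may hold for smooth, strictly decreasing densities.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abraham, K., Castillo, I. and Gassiat, E. (2022). Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. \emph{J. Mach. Learn. Res.} 23(94), 1--57.

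Abraham, K., Gassiat, E. and Naulet, Z. (2023). Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.

Birg\'e, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Ann. Statist.} 15, 995--1012.

Bogomolov, M. and Heller, R. (2023). Replicability across multiple studies. \emph{Statist. Sci.} 38, 602--620.

De Castro, Y., Gassiat, E. and Le Corff, S. (2017). Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. \emph{IEEE Trans. Inform. Theory} 63, 4758--4777.

Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 39, 474--513.

Douc, R., Moulines, E. and Ryd\'en, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.} 32, 2254--2304.

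Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. \emph{Stat. Comput.} 26, 61--71.

Gassiat, E., Kaddouri, I. and Naulet, Z. (2023). Clustering risk in non-parametric hidden Markov and i.i.d.\ models. arXiv:2309.12238.

Geskus, R. and Groeneboom, P. (1996). Asymptotically optimal estimation of smooth functionals for interval censoring, part 1. \emph{Statist. Neerlandica} 50, 69--88.

Heller, R. and Yekutieli, D. (2014). Replicability analysis for genome-wide association studies. \emph{Ann. Appl. Stat.} 8, 481--498.

Lei, H., Li, Y. and Cao, H. (2026). A robust and powerful method for assessing replicability of high dimensional data. arXiv:2310.09701.

Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Lyu, P., Zhang, X. and Cao, H. (2024). Testing composite null hypotheses with high-dimensional dependent data: a computationally scalable FDR-controlling procedure. arXiv:2404.05808.

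Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press.

Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. \emph{Ann. Statist.} 52; arXiv:2207.07299.

Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. \emph{J. R. Stat. Soc. B} 71, 393--424.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, P. and Zhu, W. (2019). Replicability analysis in genome-wide association studies via Cartesian hidden Markov models. \emph{BMC Bioinformatics} 20, 146.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 822--852.

Zhao, Z. and Sun, W. (2023). False discovery rate control for structured multiple testing: asymmetric rules and conformal q-values. arXiv:2311.15322.
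\par\endgroup

\appendix
\section{Proof of main results}

\subsection{Notation and auxiliary lemmas}

All the losses are bounded, so we may assume that $m$ exceeds a large constant. Expectations of suprema are outer expectations. Let $\rho=1-\varepsilon/2$, and let $\Phi_+$ be the set of parameters whose transition probabilities are all at least $\varepsilon/2$. On $\Phi_+$, the law $\pi$ is bounded below by $\varepsilon/2$ and is a smooth function of $A$ with bounded derivatives.

A \emph{direction} is a tuple $u=(B,g_1,\dots,g_n)$, where the matrix $B$ has zero row sums and each $g_i$ is integrable with $\int g_i=0$. Put
\[
\|u\|=\max\Big\{|B|,\ \max_i\sup_t\Big|\int_0^tg_i\Big|\Big\},\qquad \|u\|_1=\max\Big\{|B|,\ \max_i\int|g_i|\Big\}.
\]
Write ${\rm TV}(b)$ for the total variation of a function $b$ on $(0,1]$, and $\|b\|_{\rm BV}=\sup|b|+{\rm TV}(b)$. Integration by parts gives
\begin{equation}\label{eq:parts}
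\Big|\int bg_i\Big|\le{\rm TV}(b)\,\|u\|.
\end{equation}
Let $\E_{\phi+tu}$ denote integration against the joint density of the states and the data that is built from $A+tB$, its stationary law, and the functions $f_i+tg_i$. This density may be signed. For a fixed function $\psi$, let $\dot\E_\phi[u]\psi$ be the derivative of $\E_{\phi+tu}\psi$ at $t=0$.

For $x\in[0,1]^{n\times m}$, define a law on state sequences by
\[
\mu_{A,x}(s_1,\dots,s_m)\ \propto\ \pi_{s_1}\prod_{k=2}^m a_{s_{k-1}s_k}\prod_{i,k}x_{ik}^{\theta_{ik}}(1-x_{ik})^{1-\theta_{ik}}.
\]
The posterior under $\phi$ is obtained with $x_{ik}=x_i(y_{ik})$, where $x_i=f_i/(1+f_i)$ is monotone. Setting $x_{ik}=1/2$ deletes the observation $y_{ik}$.

A \emph{posterior mean at $j$} is the mean $M(A,x)$, under $\mu_{A,x}$, of a function $H(s_{j-1},s_j)$ with $|H|\le1$. For $j=1$, $H$ is a function of $s_1$. We allow one entry $x_{ij}$ to be frozen at $1/2$. Examples are $T_j^\phi$ and the probability $w_{ij}$, under $\phi$, that $\theta_{ij}=1$ given all the $p$-values except $y_{ij}$. For $L\ge1$, the \emph{truncation} $\psi^L$ of a statistic $\psi$ built from posterior means at $j$ is obtained by setting $x_{ik}=1/2$ whenever $|k-j|>L$.

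The following lemmas are proved in Appendix B.

\begin{lemma}\label{lem:post}
Uniformly over $\Phi_+$ and $x$, the following hold.
\begin{enumerate}
\item[(a)] Under $\mu_{A,x}$, a function of $(s_k)_{k\le j}$ and a function of $(s_k)_{k\ge j+L}$, both bounded by one, have covariance at most $C\rho^L$ in absolute value.
\item[(b)] If $x$ and $x'$ agree in the columns $k$ with $|k-j|\le L$, then $|M(A,x)-M(A,x')|\le C\rho^L$. Also, $|M(A,x)-M(A',x)|\le C|A-A'|$.
\item[(c)] $M$ is monotone in each entry of $x$ when the others are fixed. Its partial derivatives in $x$ of orders one and two are bounded by $C$. Moreover, $c\le w_{ij}\le1-c$.
\end{enumerate}
In particular, the total variation of $M$ in $y_{ik}$ is at most $C\rho^{|k-j|}$.
\end{lemma}

A \emph{local statistic} for $\phi$ is a function $\psi=b(y_{ij})\,\Gamma(s_j,x_{ij},M)$. Here $M$ is a posterior mean at $j$ under $\phi$, and $\|b\|_{\rm BV}\le1$. The function $\Gamma$ and its first two derivatives in $(x_{ij},M)$ are bounded by $C$ on the range of these arguments.

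\begin{lemma}\label{lem:expand}
Let $\psi$ be a local statistic for $\phi\in\Phi_+$. Then $|\dot\E_\phi[u]\psi|\le C\|u\|$ for every direction $u$. If $\phi+u\in\Phi_+$, then
\[
\big|\E_{\phi+u}\psi-\E_\phi\psi-\dot\E_\phi[u]\psi\big|\le C\|u\|^{3/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:mean}
Assume (A1) and let $\phi\in\Phi_+$. Let $W(y)$ be bounded by one and have total variation at most two in each single $p$-value. Then
\[
|\E\{W(T_j-T_j^\phi)\}|\le C\|\phi-\phi^*\|.
\]
The same holds for the truncations of $T_j-T_j^\phi$.
\end{lemma}

\begin{lemma}\label{lem:max}
Assume (A1). Fix $i$ and a bounded Lipschitz function $\Psi$. Let $\psi_j=\Psi(b(y_{ij}),x_{ij},M_j,T_j,\xi)$, where $M_j$ is a posterior mean at $j$ under $\phi$, formed in the same way from one function $H$ for all $j\ge2$. Let $(\phi,b,H,\xi)$ range over any set on which $\phi\in\Phi_+$, $\|b\|_{\rm BV}\le1$, $|H|\le1$ and $\xi\in[-1,1]^2$. Suppose that $\E(\psi_j^L)^2\le C\sigma^2$ throughout this set and for all $j$ and $L$, where $m^{-1/4}\le\sigma\le1$. Then
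\[
\E\sup\Big|\frac1m\sum_{j=1}^m(\psi_j-\E\psi_j)\Big|\le C\sigma^{1/4}m^{-1/2}.
\]
\end{lemma}

Let $v=(B,h_1,\dots,h_n)$ be a direction for which every $h_i/(1+f_i)$ is bounded. The derivative of $\log p_\phi$ in this direction is
\[
\dot\ell_\phi[v]=\E_\phi\Big(\frac{\dot\pi_{s_1}}{\pi_{s_1}}+\sum_{j=2}^m\frac{B_{s_{j-1}s_j}}{a_{s_{j-1}s_j}}\,\Big|\,y\Big)+\sum_{i,j}\Lambda_{ij}(y_{ij})h_i(y_{ij}),
\qquad \Lambda_{ij}(t)=\frac{w_{ij}}{1-w_{ij}+w_{ij}f_i(t)},
\]
where $\dot\pi$ is the derivative of $\pi$ along $B$. Note that
\begin{equation}\label{eq:lambda}
(1+f_i)\Lambda_{ij}=\frac{w_{ij}}{(1-w_{ij})(1-x_i)+w_{ij}x_i}.
\end{equation}
The right side is a smooth function of $(w_{ij},x_i)$ with values in $[c,C]$. Call $v$ \emph{regular} if $|B|\le1$ and $\|h_i/(1+f_i)\|_{\rm BV}\le1$ for all $i$. By \eqref{eq:lambda}, the score in a regular direction is a sum of $(n+1)m$ local statistics. The Fisher information per feature is the bilinear form
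\[
\mathcal I_\phi(v,u)=m^{-1}\dot\E_\phi[u]\,\dot\ell_\phi[v],\qquad\text{so that}\quad \mathcal I_\phi(v,v)=m^{-1}\E_\phi(\dot\ell_\phi[v])^2.
\]

\begin{lemma}\label{lem:info}
If $\phi$ satisfies (A1) and (A2) with $\varepsilon/2$ in place of $\varepsilon$, then $\mathcal I_\phi(v,v)\ge c\|v\|_1^2$ for all $v$ as above.
\end{lemma}

\begin{lemma}\label{lem:cons}
Assume (A1)--(A3). For each $\eta>0$, $\PP(\|\widehat\phi-\phi^*\|>\eta)\le C_\eta/m$, where $C_\eta$ depends only on $n$, $\varepsilon$ and $\eta$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:mle}}

\textbf{Step 1. Structure of the information.} Let $\phi\in\Phi_+$ and fix $i$. For a bounded function $h$, put $h^\circ=h-f_i\int h$, and view $h^\circ$ as a direction with only the $i$th density component. Let $u=(B,g_1,\dots,g_n)$ be a direction. Integrating out $y_{ij}$ gives
\[
\E_{\phi+tu}\{\Lambda_{ij}(y_{ij})h^\circ(y_{ij})\}=\int h^\circ(z)\,\E_{\phi+tu}\big[\Lambda_{ij}(z)\{1-\theta_{ij}+\theta_{ij}(f_i+tg_i)(z)\}\big]dz.
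\]
Differentiating at $t=0$ and averaging over $j$ gives $\mathcal I_\phi(h^\circ,u)=\int h^\circ(\kappa_ig_i+K_iu)$, where
\[
\kappa_i(z)=\frac1m\sum_j\E_\phi\{\theta_{ij}\Lambda_{ij}(z)\},\qquad
K_iu(z)=\frac1m\sum_j\dot\E_\phi[u]\big[\Lambda_{ij}(z)\{1-\theta_{ij}+\theta_{ij}f_i(z)\}\big].
\]
With $J_iu=K_iu-\int f_i(\kappa_ig_i+K_iu)$, this reads
\begin{equation}\label{eq:info}
\mathcal I_\phi(h^\circ,u)=\int h\,(\kappa_ig_i+J_iu).
\end{equation}

The function $1/\kappa_i$ is non-increasing, and $f_i\kappa_i$ is monotone with values in $[0,1]$. By \eqref{eq:lambda}, $(1+f_i)\kappa_i$ has values in $[c,C]$ and total variation at most $C$. For fixed $z$, the bracket in the definition of $K_iu(z)$ is a local statistic, with bounds that do not depend on $z$. Lemma \ref{lem:expand} and \eqref{eq:parts} therefore give
\begin{equation}\label{eq:J}
\sup_z|J_iu(z)|\le C\|u\|,\qquad |\mathcal I_\phi(B',u)|\le C|B'|\,\|u\|,
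\end{equation}
where $B'$ is any direction with only a matrix component.

\medskip\noindent\textbf{Step 2. First-order conditions.} Let $\zeta$ be the supremum of $m^{-1}|\dot\ell_\phi[v]-\E\dot\ell_\phi[v]|$ over $\phi\in\Phi_+$ and regular $v$. Lemma \ref{lem:max} with $\sigma=1$ gives $\E\zeta\le Cm^{-1/2}$.

Fix data for which $\|\widehat\phi-\phi^*\|\le\varepsilon/8$. Then $\widehat\phi$ satisfies (A1) and (A2) with $\varepsilon/2$. Until the end of Step 3, write
\[
\phi=\widehat\phi,\qquad \mathcal I=\mathcal I_\phi,\qquad \Delta=\phi^*-\phi=(B,g_1,\dots,g_n),\qquad \gamma=\zeta+\|\Delta\|^{3/2},
\]
and treat $\phi$ as fixed inside expectations. Since $\E_\phi\dot\ell_\phi[v]=0$, Lemma \ref{lem:expand} yields
\begin{equation}\label{eq:lin}
|m^{-1}\dot\ell_\phi[v]-\mathcal I(v,\Delta)|\le C\gamma\quad\text{for all regular }v.
\end{equation}
The entries of $A$ are positive, so the score in the direction $B$ vanishes. Hence
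\begin{equation}\label{eq:kktA}
|\mathcal I(B,\Delta)|\le C\gamma|B|.
\end{equation}

Next take $h=I_{(0,t]}/\kappa_i$. By Step 1, $h^\circ/C$ is regular. Since $h$ is non-negative and non-increasing, $f_i+\tau h^\circ$ is a non-increasing density for small $\tau>0$. Thus $\dot\ell_\phi[h^\circ]\le0$. If $t$ is a knot, then $h$ is a linear combination of the uniform densities that make up $f_i$, because $\kappa_i(z)$ depends on $z$ only through $f_i(z)$. In that case small negative $\tau$ is also allowed, and $\dot\ell_\phi[h^\circ]=0$. Put $z_i=-J_i\Delta/\kappa_i$. By \eqref{eq:info} and \eqref{eq:lin},
\begin{equation}\label{eq:kkt}
\int_0^t(g_i-z_i)\le C\gamma\ \text{ for all }t\in[0,1],\qquad \Big|\int_0^t(g_i-z_i)\Big|\le C\gamma\ \text{ at every knot }t.
\end{equation}

\medskip\noindent\textbf{Step 3. A linear error bound.} The knots of $f_i$ divide $(0,1]$ into bins. The last bin is $(t_i,1]$, where $t_i$ is the largest knot, and $f_i=0$ on it. Let $\bar g_i$ be the function obtained by averaging $g_i$ on each bin, and put $\bar\Delta=(B,\bar g_1,\dots,\bar g_n)$. Posterior means under $\phi$ depend on the $p$-values only through their bins, and $f_i\kappa_i$ is constant on bins. Therefore
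\[
J_i\Delta=J_i\bar\Delta,\qquad \mathcal I(B,\Delta)=\mathcal I(B,\bar\Delta).
\]
The function $z_i$ is also constant on bins, and $\bar g_i\ge0$ on the last bin. Define
\[
h_i=z_i\ \text{ on }(0,t_i],\qquad h_i=\min\{\bar g_i,(z_i)_+\}\ \text{ on }(t_i,1].
\]
Then $h_i(h_i-z_i)\le0$ everywhere.

Applying \eqref{eq:kkt} at $1$ and at $t_i$ gives $\int_{t_i}^1(\bar g_i-z_i)\le C\gamma$. It follows that $0\le\int_{t_i}^1(\bar g_i-h_i)\le C\gamma$. The function $t\mapsto\int_0^t(\bar g_i-h_i)$ is linear on each bin, so \eqref{eq:kkt} bounds its absolute value by $C\gamma$ on all of $[0,1]$. In particular, $|\int h_i|\le C\gamma$. The direction $v=(B,h_1^\circ,\dots,h_n^\circ)$ therefore satisfies
\begin{equation}\label{eq:close}
\|v-\bar\Delta\|\le C\gamma.
\end{equation}

By \eqref{eq:J} and \eqref{eq:close}, $J_iv=-\kappa_iz_i+O(\gamma)$ uniformly on $(0,1]$. Since $f_i\kappa_i\le1$, we also have $\kappa_ih_i^\circ=\kappa_ih_i+O(\gamma)$ uniformly. Thus \eqref{eq:info} gives
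\[
\mathcal I(h_i^\circ,v)\le\int\kappa_ih_i(h_i-z_i)+C\gamma\int|h_i|\le C\gamma(\|v\|_1+\gamma).
\]
By \eqref{eq:J}, \eqref{eq:kktA} and \eqref{eq:close}, $\mathcal I(B,v)\le C\gamma|B|$. Adding these bounds and using Lemma \ref{lem:info}, we obtain
\[
c\|v\|_1^2\le\mathcal I(v,v)\le C\gamma(\|v\|_1+\gamma).
\]
Hence $\|v\|_1\le C\gamma$, and so $\|\bar\Delta\|\le C\gamma$.

It remains to bound $G_i=F_i^*-F_i$ inside the bins. On each bin $F_i$ is linear, so $G_i$ is concave and attains its minimum at an endpoint. This gives $G_i\ge-\|\bar\Delta\|\ge-C\gamma$. For the upper bound, $|z_i|=|J_i\bar\Delta|/\kappa_i\le C\gamma(1+f_i)$, so the first part of \eqref{eq:kkt} gives $G_i\le C\gamma$. We have shown that, for a constant $C_0$,
\[
\|\Delta\|\le C_0(\zeta+\|\Delta\|^{3/2})\quad\text{whenever }\|\Delta\|\le\varepsilon/8.
\]

\medskip\noindent\textbf{Step 4. The root-$m$ rate.} Choose $\eta\le\varepsilon/8$ with $C_0\eta^{1/2}\le1/2$. If $\|\widehat\phi-\phi^*\|\le\eta$, then $\|\widehat\phi-\phi^*\|\le2C_0\zeta$. Lemma \ref{lem:cons} now gives $\E\|\widehat\phi-\phi^*\|\le2C_0\E\zeta+C/m\le Cm^{-1/2}$. The bound for $\widehat\pi$ follows because $\pi$ is a Lipschitz function of $A$ on $\Phi_+$.

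\medskip\noindent\textbf{Step 5. The Hellinger rate.} Let $f=f_i^*$, $g=\widehat f_i$, $\eta=\|\widehat\phi-\phi^*\|>0$ and $t_0=\eta^{1+1/\varepsilon}$. By H\"older's inequality $F_i^*(t_0)\le C\eta$, and so $\widehat F_i(t_0)\le C\eta$. The interval $(0,t_0]$ thus contributes at most $C\eta$ to $d_H^2(f,g)$. On $(t_0,1]$, adding $\eta$ to each density changes its square root by at most $\eta^{1/2}$, and
\[
(\sqrt{f+\eta}-\sqrt{g+\eta})^2=(f-g)\tanh\big\{\tfrac14\log(f+\eta)-\tfrac14\log(g+\eta)\big\}.
\]
Both logarithms are monotone, with values between $\log\eta$ and $\log(1+1/t_0)$. By \eqref{eq:parts}, $d_H^2(f,g)\le C\eta\log(e/\eta)$. This bound is concave and increasing on $[0,1]$, so Jensen's inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:cal}}

\textbf{Step 1. Replacing thresholds by a Lipschitz function.} Let $\phi\in\Phi_+$ satisfy $\|\phi-\phi^*\|\le\eta$, where $m^{-1/2}\le\eta\le1$. Let $(X_j,Z_j)$ stand for either $(T_j,T_j^\phi)$ or $(T_j^\phi,T_j)$. For $\lambda\in[0,1]$ and $\beta=\pm\eta^{1/16}/4$, put
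\[
\psi_j=\{\lambda-Z_j+\beta(X_j-Z_j)\}_+-(\lambda-Z_j)_+.
\]
If $\{j:Z_j<\lambda\}\subseteq\R\subseteq\{j:Z_j\le\lambda\}$, then convexity of the positive part gives
\begin{equation}\label{eq:convex}
\beta\sum_{j\in\R}(X_j-Z_j)\le\sum_{j=1}^m\psi_j.
\end{equation}

\medskip\noindent\textbf{Step 2. The mean of $\psi_j$.} We drop the index $j$. Both $X$ and $Z$ are monotone in each $p$-value. For a rectangle $Q$, the event $(X,Z)\in Q$ therefore cuts out an interval in each $p$-value. Lemma \ref{lem:mean} gives
\begin{equation}\label{eq:rect}
\big|\E[(X-Z)I\{(X,Z)\in Q\}]\big|\le C\eta.
\end{equation}
Let $\mathcal E$ be the event $|Z-\lambda|\le|\beta|\,|X-Z|$. Then
\[
\psi\le\beta(X-Z)I(Z<\lambda)+|\beta|\,|X-Z|\,I(\mathcal E).
\]
The first term has mean at most $C|\beta|\eta$ by \eqref{eq:rect}.

Put $\varrho=2|\beta|$, so that $\varrho\le1/2$ and $\varrho^{16}\le\eta$. On $\mathcal E$ we have $|Z-\lambda|\le\varrho|X-\lambda|$. If also $|X-\lambda|\le\varrho^{16}$, then $|X-Z|\le2\eta$. The rest of $\mathcal E$ is covered by the 32 rectangles
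\[
\{\varrho^{k+1}<\pm(X-\lambda)\le\varrho^k,\ |Z-\lambda|\le\varrho^{k+1}\},\qquad k=0,\dots,15.
\]
On each of them $X-Z$ has constant sign, so \eqref{eq:rect} bounds the integral of $|X-Z|$ over it. Hence $\E\psi\le C|\beta|\eta$.

\medskip\noindent\textbf{Step 3. The fluctuation.} Let $\zeta(\eta)$ be the supremum of $m^{-1}|\sum_j(\psi_j-\E\psi_j)|$ over all the choices in Step 1, for the given $\eta$. We have $|\psi_j^L|\le|X_j^L-Z_j^L|$. Lemma \ref{lem:mean} with $W=X_j^L-Z_j^L$ gives $\E(\psi_j^L)^2\le C\eta$. By Lemma \ref{lem:max}, $\E\zeta(\eta)\le C\eta^{1/8}m^{-1/2}$.

Suppose that $\widehat\phi\in\Phi_+$, which fails with probability at most $C/m$. Let $\mathcal D$ be the set of powers of two in $[m^{-1/2},1]$. Apply \eqref{eq:convex} to $\phi=\widehat\phi$, with both signs of $\beta$ and with the smallest $\eta\in\mathcal D$ such that $\eta\ge\|\widehat\phi-\phi^*\|$. For every $r$, each of the first two terms of $\Xi$ is then at most
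\[
C\|\widehat\phi-\phi^*\|+Cm^{-1/2}+4\sum_{\eta\in\mathcal D}\eta^{-1/16}\zeta(\eta).
\]
Since $\sum_{\eta\in\mathcal D}\eta^{1/16}\le C$, Theorem \ref{thm:mle} shows that this has mean at most $Cm^{-1/2}$.

\medskip\noindent\textbf{Step 4. The hidden states.} Condition on $y$, which fixes the ranking. The variables $e_j=I(s_j\ne\one)-T_j$ are conditionally centered. For $j_1\le\dots\le j_4$, Lemma \ref{lem:post}(a) gives
\[
|\E(e_{j_1}e_{j_2}e_{j_3}e_{j_4}\mid y)|\le C\min(\rho^{j_2-j_1},\rho^{j_4-j_3})\le C\rho^{(j_2-j_1)/2}\rho^{(j_4-j_3)/2}.
\]
Hence $\sum_{j\in S}e_j$ has conditional fourth moment at most $C|S|^2$ for every set $S$. Each $\widehat\R_r$ is a union of dyadic blocks of ranks, with at most one block of each length $2^k\le m$. There are at most $m2^{-k}$ blocks of length $2^k$. Therefore
\[
\E\max_r\Big|\sum_{j\in\widehat\R_r}e_j\Big|\le C\sum_{2^k\le m}(m2^{-k}\cdot4^k)^{1/4}\le Cm^{1/2}.
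\]
This bounds the third term of $\Xi$. \qed

\subsection{Proof of Theorem \ref{thm:fdr}}

Among sets of size $r$, the set $\R_r$ minimizes the sum of the $T_j$, and $\widehat\R_r$ minimizes the sum of the $\widehat T_j$. Hence, for all $r$,
\begin{equation}\label{eq:three}
|\Sigma(r)-\widehat\Sigma(r)|\le m\Xi,\qquad |V(\widehat\R_r)-\widehat\Sigma(r)|\le m\Xi,\qquad \sum_{j\in\widehat\R_r}T_j\le\Sigma(r)+m\Xi.
\end{equation}
Let $\mu=m^{-1}\sum_j(q-T_j)_+$. By (A4) and Lemma \ref{lem:post}(b), $\E\mu\ge\varepsilon-C/m$. Define the event
\[
\Omega=\big\{\Xi\le\varepsilon/4,\ \ \mu\ge\varepsilon/2,\ \ \Sigma(m)/m\ge1-\pi^*_\one-\varepsilon/4\big\}.
\]
Proposition \ref{prop:cal}, Lemma \ref{lem:max} and Markov's inequality give $\PP(\Omega^c)\le Cm^{-1/2}$. It suffices to argue on $\Omega$.

The function $D(r)=\Sigma(r)-qr$ is convex. It attains its minimum $-m\mu$ at $r_0=\#\{j:T_j<q\}$, and $m\mu\le r_0\le R^*$. Since $D(R^*)\le0$, convexity gives $D(r)\le-\mu(R^*-r)$ for $r_0\le r\le R^*$. At $r=\max(r_0,R^*-\lceil m\Xi/\mu\rceil)$ we thus have $D(r)\le-m\Xi$, and \eqref{eq:three} gives $\widehat\Sigma(r)\le qr$. Consequently,
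\begin{equation}\label{eq:R}
\widehat R\ge\varepsilon m/2,\qquad \widehat R\ge R^*-Cm\Xi-1.
\end{equation}

By \eqref{eq:three}, $V(\widehat\R)\le q\widehat R+m\Xi$. So ${\rm FDP}(\widehat\R)\le q+2\Xi/\varepsilon$, which proves the first claim.

The function $r-\Sigma(r)$ has increments in $[0,1]$. By \eqref{eq:three} and \eqref{eq:R},
\[
\sum_{j\in\widehat\R}(1-T_j)\ge\widehat R-\Sigma(\widehat R)-m\Xi\ge\sum_{j\in\R^*}(1-T_j)-Cm\Xi-1.
\]
Taking expectations and dividing by $m\pi^*_\one\ge m\varepsilon$ proves the bound on the power.

Finally, if $\pi^*_\one\le1-q-\varepsilon$, then $\widehat\Sigma(m)>qm$ on $\Omega$, so $\widehat R<m$. Maximality of $\widehat R$ then gives $\widehat\Sigma(\widehat R)\ge q\widehat R-1$. Hence ${\rm FDP}(\widehat\R)\ge q-C(\Xi+1/m)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof the constants depend on $n$ and $q$.

\medskip\noindent\textbf{Step 1. The models.} Let the $n$ studies have independent two-state chains, each of which keeps its state with probability $3/4$. The joint transition matrix is positive and nonsingular. Let $f=\alpha^{-1}I_{(0,\alpha]}$, where $\alpha\in(0,1)$ is chosen below, and let $\tau=m^{-1/2}/6$. Under $\phi_0$, all non-null densities equal $f$. For $k=1,2$, obtain $\phi_k$ by multiplying the density of study $k$ by $1+\tau$ on $(0,\alpha/2]$ and by $1-\tau$ on $(\alpha/2,\alpha]$. Even with the states observed, the Kullback--Leibler divergence of $\phi_k$ from $\phi_0$ is at most $m\tau^2$. By Pinsker's inequality, the laws of the data differ by at most $1/6$ in total variation.

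For $1<j<m$, the posterior odds of $\theta_{ij}=1$ are
\[
f_i(y_{ij})\,\frac{1+2p_-}{3-2p_-}\cdot\frac{1+2p_+}{3-2p_+},
\]
where $p_-=\PP(\theta_{i,j-1}=1\mid y_{il},\,l<j)$ and $p_+=\PP(\theta_{i,j+1}=1\mid y_{il},\,l>j)$. We have $p_\pm=0$ if $y_{i,j\pm1}>\alpha$, and $p_\pm\ge1/5$ otherwise. Moreover, $1-T_j$ is the product over $i$ of the posterior probabilities of $\theta_{ij}=1$.

Let $\mathcal N$ be the set of $j\in\{2,\dots,m-1\}$ with $\max_iy_{ij}\le\alpha$. Let $\mathcal E\subseteq\mathcal N$ consist of those $j$ for which all $2n$ neighboring $p$-values exceed $\alpha$. Put $\lambda=1-(1+9\alpha)^{-n}$. For large $m$ and $1<j<m$, the odds formula shows the following.
\begin{itemize}
\item In all three models, $T_j=1$ off $\mathcal N$, and $T_j\le\lambda-c$ on $\mathcal N\setminus\mathcal E$.
\item Under $\phi_0$, $T_j=\lambda$ on $\mathcal E$.
\item Under $\phi_k$ with $k=1,2$, we have $c\tau\le|T_j-\lambda|\le C\tau$ on $\mathcal E$. There $T_j<\lambda$ exactly when $y_{kj}\le\alpha/2$.
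\end{itemize}

Under $\phi_0$, let $\nu=\PP(j\in\mathcal N)=\{(1+\alpha)/2\}^n$ and $\delta=\PP(j\in\mathcal E)\in(0,\nu)$. Choose $\alpha$ so that
\begin{equation}\label{eq:alpha}
1-q=\frac{2^{-n}-(1-\lambda)\delta/2}{\nu-\delta/2}.
\end{equation}
This is possible because the right side is continuous in $\alpha$, tends to $1$ as $\alpha\to0$, and tends to $2^{-n}\le1/4$ as $\alpha\to1$. Equation \eqref{eq:alpha} is equivalent to
\[
\E_{\phi_0}\big[\{q-I(s_j\ne\one)\}I(j\in\mathcal N\setminus\mathcal E)\big]=(\lambda-q)\delta/2.
\]
If $q\ge\lambda$, the left side would be positive and the right side would not. So $q<\lambda$. The expectation on the left is a lower bound for $\E(q-T^\infty)_+$ in any model, and it is continuous in the densities in $L_1$. Hence all the models in this proof belong to one class $\Phi_\varepsilon$ for large $m$.

\medskip\noindent\textbf{Step 2. The oracle rejects half of $\mathcal E$.} Work under $\phi_k$ with $k=1$ or $2$. Let $\mathcal Q=\{j:T_j<\lambda\}$, and define
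\[
\mathcal G_k(\R)=\sum_j(\lambda-T_j)_+-\sum_{j\in\R}(\lambda-T_j)=\sum_{j\in\R\triangle\mathcal Q}|T_j-\lambda|.
\]
The sizes of $\mathcal N$, $\mathcal E\cap\mathcal Q$ and $\mathcal E\setminus\mathcal Q$ have variance $O(m)$. Their means are $m\nu$, $m\delta/2$ and $m\delta/2$, up to $O(m^{1/2})$. The sum $\sum_j(1-T_j)$ is the conditional mean of $\#\{j:s_j=\one\}$, so it has mean $m2^{-n}$ and variance $O(m)$. By \eqref{eq:alpha}, the variable $D_0=\sum_{j\in\mathcal Q}(T_j-q)$ therefore satisfies $\E D_0^2\le Cm$.

Outside an event of probability $O(1/m)$, both parts of $\mathcal E$ have at least $m\delta/4$ elements, and $|D_0|\le(\lambda-q)m\delta/16$. The function $\Sigma(r)-qr$ equals $D_0$ at $r=|\mathcal Q|$, and its increments within distance $m\delta/4$ of this point are then $\lambda-q+O(\tau)$. It follows that $R^*<m$, that $R^*$ is within $C(1+|D_0|)$ of $|\mathcal Q|$, and that $\mathcal G_k(\R^*)\le C\tau(1+|D_0|)$. Also $\Sigma(R^*)-qR^*\ge-1$ by maximality. Taking expectations,
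\[
\E_{\phi_k}\mathcal G_k(\R^*)\le C,\qquad \E_{\phi_k}\sum_{j\in\R^*}(T_j-q)\ge-C.
\]

\medskip\noindent\textbf{Step 3. No procedure can select the correct half.} We sum the identity
\[
(1-q)(\lambda-T_j)=(\lambda-q)(1-T_j)-(1-\lambda)(T_j-q)
\]
over $\R^*$ and over $\R$, and subtract. Since $\sum_{j\in\R}(T_j-q)\le m\{{\rm cFDR}(\R)-q\}_+$, Step 2 gives
\begin{equation}\label{eq:G}
\E_{\phi_k}\mathcal G_k(\R)\le Cm\,\mathcal L(\R,\phi_k)+C.
\end{equation}
On the other hand, for all data and every $\R$,
\[
\mathcal G_1(\R)+\mathcal G_2(\R)\ge c\tau\,\#\{j\in\mathcal E:\ y_{1j}\le\alpha/2<y_{2j}\}.
\]
Under $\phi_0$, this count exceeds $m\delta/8$ with probability tending to one. For large $m$ and some $k\in\{1,2\}$, the event $\mathcal G_k(\R)\ge cm^{1/2}$ thus has probability at least $1/3$ under $\phi_0$. It then has probability at least $1/6$ under $\phi_k$. By \eqref{eq:G}, $\mathcal L(\R,\phi_k)\ge cm^{-1/2}$.

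\medskip\noindent\textbf{Step 4. Estimation.} Since $\|\phi_1-\phi_0\|=\tau/2$, the two-point argument gives the second bound. For the third, move the first density of $\phi_0$ along $f+th$, where $h=1-f$ and $0\le t\le\tau'$. By \eqref{eq:info} and \eqref{eq:J}, $\mathcal I(h,h)\le C$ along this path. The laws of the data at its two ends therefore differ by at most $C\tau'm^{1/2}$ in total variation. The two densities are at squared Hellinger distance at least $\tau'(1-\alpha)/2$. Take $\tau'$ to be a small multiple of $m^{-1/2}$ and apply the two-point argument again. \qed

\subsection{Proof of Theorem \ref{thm:pair}}

\textbf{Parts (a) and (b).} Work on the event that $\Omega$, from the proof of Theorem \ref{thm:fdr}, holds at level $q_-$ for every pair in use. Its complement has probability at most $Cm^{-1/2}$. If a pair rejects fewer than $m$ hypotheses at level $q_-$, then $\widehat V^{k\ell}(q_-)\ge q_-\varepsilon m/2-1$ by \eqref{eq:R} and maximality. If it rejects all of them, then $\widehat V^{k\ell}(q_-)=\widehat\Sigma(m)\ge\varepsilon m/2$. So $\widehat V^{k\ell}(t)\ge cm$ for all $t\ge q_-$.

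Let $V^{k\ell}(t)$ count the $j\in\R^{k\ell}(t)$ with $\theta_{kj}\theta_{\ell j}=0$. A false discovery in $\R(t)$ is null in some study $k$, so it is counted in $V^{k\ell}(t)$ for every pair in use that contains $k$. These pairs have total weight at least one. By \eqref{eq:three}, simultaneously for all $t$,
\[
V\{\R(t)\}\le\sum_{k<\ell}\omega_{k\ell}V^{k\ell}(t)\le\sum_{k<\ell}\omega_{k\ell}\{\widehat V^{k\ell}(t)+m\Xi^{k\ell}\}.
\]
If \eqref{eq:cover} holds, then $|\R(t)|\ge cm$, and hence ${\rm FDP}\{\R(t)\}\le q+C\sum_{k<\ell}\omega_{k\ell}\Xi^{k\ell}$. Proposition \ref{prop:cal} gives (a). With $\omega_{k\ell}=1/(n-1)$, condition \eqref{eq:ebh} implies \eqref{eq:cover} with $nq/2$ in place of $q$. The same argument then gives (b).

\medskip\noindent\textbf{Part (c).} Let $0<p<1/(n+1)$, $0<\alpha<1$ and $t\in[q_-,q]$ satisfy $(n-1)p<1-q$ and
\begin{equation}\label{eq:choice}
2\alpha+\frac{\alpha^2}p<\frac{(n-1)t}{1-t}<q\{1-(n-1)p\}(1+n\alpha).
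\end{equation}
Let $\pi^0$ give mass $p$ to each of $\one,\one^{(1)},\dots,\one^{(n)}$, and the remaining mass to $(0,\dots,0)$. Put $\pi=(1-\tau)\pi^0+\tau2^{-n}$. At each step, the chain keeps its state with probability $1/2$ and otherwise draws a new state from $\pi$. All studies have the non-null density
\[
f(y)=(1-\tau')\alpha^{-1}I(y\le\alpha)+\tau'/(2\sqrt y).
\]
We take $\tau>0$ small, and then $\tau'>0$ small.

The next state of any pair depends on the past only through the current state of that pair, as LZC require. The transition matrix of each pair is positive and nonsingular. Moreover, $f(0+)=\infty$ and $\tau'/2\le f(y)\le Cy^{-1/2}$. This gives their (C1)--(C3), and also our (A1)--(A4). Every non-increasing density is at most $1/y$, which gives their (C4). Non-increasing densities in a small Hellinger ball around $f$ are bounded above and away from zero on $[1/4,1/2]$, which gives their (C5).

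Fix a pair and let $\mathcal N^{k\ell}=\{j:\max(y_{kj},y_{\ell j})\le\alpha\}$. Conditioning on the neighboring states shows that the pair's $T_j$ is at most $1-c_1$ on $\mathcal N^{k\ell}$ and at least $1-C_1\tau'$ elsewhere. The constants $c_1,C_1>0$ do not depend on $\tau'\le1/2$, so we may assume $C_1\tau'<c_1/4$. We also have
\begin{equation}\label{eq:L2}
\sum_j(T_j-\widehat T_j)^2=\int_0^1\sum_j\{I(\widehat T_j\le\lambda)-I(T_j\le\lambda)\}(T_j-\widehat T_j)\,d\lambda\le2m\Xi=o_P(m).
\end{equation}
Hence the set $\mathcal S=\{j:\widehat T_j\le1-c_1/2\}$ differs from $\mathcal N^{k\ell}$ by $o_P(m)$ indices.

The probabilities below are computed at $\tau=\tau'=0$. They are continuous in $(\tau,\tau')$, so the strict inequalities persist. A feature is non-null for the pair with probability $(n-1)p$, and it then lies in $\mathcal N^{k\ell}$. It is null for the pair and lies in $\mathcal N^{k\ell}$ with probability at most $2p\alpha+\alpha^2$. By the first inequality in \eqref{eq:choice}, the limiting proportion of pairwise nulls in $\mathcal S$ is less than $t$. By \eqref{eq:three}, so is the limiting average of $\widehat T_j$ over $\mathcal S$. Thus $\mathcal S\subseteq\R^{k\ell}(t)$ with probability tending to one.

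It follows that $\R(t)$ contains all but $o_P(m)$ of the $j$ with $\max_iy_{ij}\le\alpha$. These form a limiting fraction of at least $p(1+n\alpha)$ of the features. By \eqref{eq:three}, $(1-t)|\R^{k\ell}(t)|$ is at most the number of pairwise non-nulls plus $o_P(m)$. By Theorem \ref{thm:mle}, $\widehat\nu^{k\ell}$ converges to the pairwise null proportion $1-(n-1)p$. The second inequality in \eqref{eq:choice} therefore shows that \eqref{eq:select} holds at $t$ with probability tending to one.

The output of the minimum rule then contains $\R(t)$. Only a fraction $p$ of the features is replicable. So, by taking $\tau$ and $\tau'$ small, we can make $\liminf_m{\rm FDR}$ exceed any number smaller than
\[
1-\frac p{p(1+n\alpha)}=\frac{n\alpha}{1+n\alpha}.
\]
The convention for ties does not affect this conclusion. Since $f$ is positive and strictly decreasing, $T^\infty$ has no atoms. By \eqref{eq:L2} and Lemma \ref{lem:post}(b), the largest group of tied $\widehat T_j$ then has size $o_P(m)$.

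For the first claim, take $\max(\beta,1/n)<\beta_1<\beta_2<1$, and set $p=q^{1/2}$, $\alpha=\beta_1q/2$ and $t=\beta_2q/(n-1)$. For small $q$, \eqref{eq:choice} holds and $n\alpha/(1+n\alpha)>\beta nq/2$.

For $n=5$ and $q=0.05$, take $p=0.04$, $\alpha=0.018$ and $t=0.011$. The three terms of \eqref{eq:choice} are $0.0441$, $0.04448\ldots$ and $0.04578$, and $n\alpha/(1+n\alpha)=0.09/1.09>0.082$. \qed

\section{Proof of lemmas}

\subsection{Proof of Lemma \ref{lem:post}}

Under $\mu_{A,x}$ the states form a Markov chain. Its kernel from time $k$ to time $k+1$ is proportional to $a_{ss'}b_k(s')$, where $b_k\ge0$ depends only on the columns of $x$ after $k$. Each row of this kernel is at least $\varepsilon/2$ times the probability vector proportional to $b_k$. So the kernel contracts total variation by the factor $\rho$, which proves (a). The backward kernel from $k+1$ to $k$ contracts in the same way, and it depends only on the columns up to $k$.

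For (b), first change the columns before $j-L$. The forward kernels from time $j-L$ onward are unchanged, so the law of $(s_{j-1},s_j)$ moves by at most $\rho^{L-1}$. Then change the columns after $j+L$ and use the backward kernels. The derivative of $M$ along a matrix $B$ is the covariance under $\mu_{A,x}$ of $H$ with $\dot\pi_{s_1}/\pi_{s_1}+\sum_kB_{s_{k-1}s_k}/a_{s_{k-1}s_k}$. By (a), it is at most $C|B|$ in absolute value.

For (c), flipping one $\theta_{ik}$ changes the prior probability of a path by a factor in $[c,C]$. So if one or two entries of $x$ are set to $1/2$, each configuration of the corresponding indicators has probability at least $c$. This gives the bounds on $w_{ij}$. It also shows that, as a function of any two entries, $M$ is a ratio of two functions that are affine in each entry, with bounded coefficients and with denominator at least $c$ on $[0,1]^2$. The derivative bounds follow. In a single entry, $M$ is a ratio of affine functions and is therefore monotone. \qed

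\subsection{Proof of Lemma \ref{lem:expand}}

Write $\psi=\sum_{L\ge1}D_L$, where $D_1=\psi^1$ and $D_L=\psi^L-\psi^{L-1}$ for $L\ge2$. Then $|D_L|\le C\rho^L$, and $D_L$ depends on a window of at most $2L+1$ features. The law of the states in this window under $A+tB$ has first and second $t$-derivatives of total mass at most $CL|B|$ and $CL^2|B|^2$.

The part of $\dot\E_\phi[u]\psi$ that comes from $B$ is thus at most $C\sum_LL\rho^L|B|\le C|B|$ in absolute value. The part that comes from the densities is
\[
\sum_{l,k}\E_\phi\Big\{\theta_{lk}\int\psi\,g_l(y_{lk})\,dy_{lk}\Big\}.
\]
The total variation of $\psi$ in $y_{lk}$ is at most $C\rho^{|k-j|}$. So \eqref{eq:parts} bounds this part by $C\|u\|$, which proves the first claim.

For the second claim, let $e_L(t)=\E_{\phi+tu}D_L$ for $0\le t\le1$. All the parameters on this segment lie in $\Phi_+$. The joint density is affine in the density attached to each single $p$-value. Hence $e_L''$ consists of three kinds of terms.
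\begin{itemize}
\item The term in which the law of the states is differentiated twice is at most $CL^2|B|^2$.
\item There are $O(L)$ terms in which the law of the states and one density are differentiated. Each is at most $CL|B|\,\|u\|$ by \eqref{eq:parts}.
\item There are $O(L^2)$ terms in which the densities of two distinct $p$-values are differentiated. Each is at most $C\|u\|^2$, as we now show.
\end{itemize}
Let $x$ and $x'$ be the entries that correspond to these two $p$-values. With the other arguments fixed, $D_L=b(y_{ij})G(x,x')$, where $G$ has bounded derivatives up to order two. Expand
\begin{align*}
G(x,x')={}&G(0,0)+\int_0^1\partial_1G(z,0)I(z<x)\,dz+\int_0^1\partial_2G(0,z')I(z'<x')\,dz'\\
&+\int_0^1\!\!\int_0^1\partial_1\partial_2G(z,z')I(z<x)I(z'<x')\,dz\,dz'.
\end{align*}
This writes $D_L$ as a signed mixture, of bounded mass, of products of two functions of bounded variation, one in each $p$-value. Two applications of \eqref{eq:parts} give the stated bound.

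Thus $|e_L(1)-e_L(0)-e_L'(0)|\le CL^2\|u\|^2$. Since $\|u\|_1\le2$, the same quantity is also at most $CL\rho^L$. Summing over $L$, the remainder is at most
\[
C\sum_L(L^2\|u\|^2)^{3/4}(L\rho^L)^{1/4}\le C\|u\|^{3/2}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:mean}}

By Lemma \ref{lem:post}(b), replacing $A$ by $A^*$ in $T_j^\phi$ costs at most $C|A-A^*|$. Next replace the entries $x_i(y_{ik})$ by $x_i^*(y_{ik})$, one at a time. At the step for $(i,k)$, let $M_0$ and $M_1$ be the values of the posterior mean when this entry is $0$ and $1$. Let $w$ be the probability of $\theta_{ik}=1$ when the entry is $1/2$. These three numbers do not depend on $y_{ik}$. They satisfy $|M_1-M_0|\le C\rho^{|k-j|}$ and $c\le w\le1-c$. With $N(z)=(1-w)(1-z)+wz$, the increment at this step is
\[
(M_1-M_0)\,\frac{w(1-w)(x_i^*-x_i)}{N(x_i)N(x_i^*)},\qquad\text{where}\quad x_i^*-x_i=(f_i^*-f_i)(1-x_i)(1-x_i^*),
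\]
and all functions are evaluated at $y_{ik}$.

Given the states and the other $p$-values, $y_{ik}$ has density $1$ or $f_i^*$. Note that $(1-x_i^*)f_i^*=x_i^*$. In both cases, the conditional mean of $W$ times the increment therefore equals $(M_1-M_0)\int b\,(f_i^*-f_i)$ for some $b$ with $\|b\|_{\rm BV}\le C$. Apply \eqref{eq:parts} and sum over $(i,k)$. For a truncation, only the entries inside the window need to be replaced. \qed

\subsection{Proof of Lemma \ref{lem:max}}

We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.5, the monotone functions with values in $[0,1]$ have bracketing entropy at most $C/\delta$ at radius $\delta$, in $L_2$ of any probability measure. Their Lemma 3.4.2 has the following consequence. Let a uniformly bounded class of functions $g$ have $L_2$ norms below $\delta_0\le C$ and bracketing entropy at most $CL/\delta$ at each radius $\delta$. Then, for $N$ independent and identically distributed observations $U_l$,
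\begin{equation}\label{eq:vdvw}
\E\sup_g\Big|\sum_{l=1}^N\{g(U_l)-\E g(U_l)\}\Big|\le C\{(NL\delta_0)^{1/2}+L/\delta_0\}.
\end{equation}

By Lemma \ref{lem:post}, $|\psi_j-\psi_j^L|\le C\rho^L$. For $L<j\le m-L$, stationarity shows that $\psi_j^L$ is one fixed function of the window around $j$. This function is Lipschitz, with constant $C$, in each of $A$, $H$, $\xi$, $b(y_{ij})$ and the $n(2L+1)$ values $x_l(y_{lk})$. Cover $(A,H,\xi)$ at radius $c\delta$. Bracket each $x_l$, and the two monotone parts of $b$, at radius $c\delta/L$. This shows that the class of the $\psi_j^L$ has bracketing entropy at most $CL/\delta$.

By (A1), the two-sided stationary process can be generated from independent and identically distributed innovations, one for each feature, in the following way. With probability $\varepsilon$, an innovation \emph{resets} the chain, meaning that it draws the new state uniformly and without regard to the past. Let $Z_j^L$ indicate that a reset occurs at one of the times $j-2L,\dots,j-L$. Then $\PP(Z_j^L=0)\le\rho^{2L}$. Put
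\[
D_j^1=Z_j^1\psi_j^1,\qquad D_j^L=Z_j^L\psi_j^L-Z_j^{L-1}\psi_j^{L-1}\quad(L\ge2).
\]
The variable $D_j^L$ is a function of the innovations at times $j-2L,\dots,j+L$. The class of these functions is bounded and has bracketing entropy at most $CL/\delta$. Its $L_2$ norms are at most $C\min(\sigma,\rho^L)$, and so they are below
\[
\delta_L=C\max\{(\sigma\rho^L)^{1/2},\,m^{-1/4}\}.
\]

Let $L_0=\lceil\log m/\log(1/\rho)\rceil$. Discard the first and last $L_0$ indices, and replace each remaining $\psi_j$ by $\sum_{L\le L_0}D_j^L$. This changes the expected supremum of the centered sum by at most $C\log m$. For fixed $L$, the $D_j^L$ with $j$ in one residue class modulo $3L+1$ are functions of disjoint blocks of innovations. Applying \eqref{eq:vdvw} to each residue class gives
\begin{align*}
\E\sup\Big|\sum_j(\psi_j-\E\psi_j)\Big|&\le C\log m+C\sum_{L\le L_0}\{L(m\delta_L)^{1/2}+L^2/\delta_L\}\\
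&\le C\big(\sigma^{1/4}m^{1/2}+m^{3/8}\log^2m+m^{1/4}\log^3m\big).
\end{align*}
Since $\sigma^{1/4}m^{1/2}\ge m^{7/16}$, the first term dominates. \qed

\subsection{An inversion lemma}

The two remaining proofs recover the parameter from three consecutive features. Let $\phi$ satisfy (A1) and (A2) with $\varepsilon/2$. Choose $t_i$ with $F_i(t_i)-t_i\ge\varepsilon/2$, and define the bounded variables
\[
\chi_{ij}=\frac{I(y_{ij}\le t_i)-t_i}{F_i(t_i)-t_i},\qquad \chi_j(s)=\prod_{i:\,s(i)=1}\chi_{ij}\prod_{i:\,s(i)=0}(1-\chi_{ij}),\quad s\in\{0,1\}^n.
\]
Let $\phi'$ consist of an arbitrary initial law, an arbitrary transition matrix $A'$, and integrable functions $f_i'$ with $\int f_i'=1$, which may be signed. Put $N'(s,s',s'')=\E_{\phi'}\{\chi_1(s)\chi_2(s')\chi_3(s'')\}$, and let $N$ be the same array under $\phi$.

\begin{lemma}\label{lem:inv}
There is a constant $c>0$ with the following property. If $|N'-N|\le c$, then $|A'-A|\le C|N'-N|$, and every function $b$ with $|b|\le1$ satisfies
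\[
\Big|\int b\,(f_i'-f_i)\Big|\le C|N'-N|+C\big|\E_{\phi'}b(y_{i1})-\E_\phi b(y_{i1})\big|.
\]
\end{lemma}

\begin{proof}
Under $\phi'$, the mean of $\chi_{ij}$ given the states is $\beta_i\theta_{ij}$, where $\beta_i=\{F_i'(t_i)-t_i\}/\{F_i(t_i)-t_i\}$. Thus $N'$ is obtained from the law $P'$ of $(s_1,s_2,s_3)$ by applying, in each of the three indices, the matrix
\[
K_\beta=\bigotimes_{i=1}^n\begin{pmatrix}1&0\\1-\beta_i&\beta_i\end{pmatrix}.
\]
Under $\phi$ every $\beta_i$ equals one, so $N$ is the law $P$ of $(s_1,s_2,s_3)$.

Write $N'_r$ for the matrix $N'(\cdot,r,\cdot)$, and put $Q_r=K_\beta^\top P'(\cdot,r,\cdot)K_\beta$. By the Markov property, $Q_r$ has rank at most one. With $\beta_{-i}=\prod_{l\ne i}\beta_l$, we have
\[
N'_{\one^{(i)}}=\beta_{-i}\{Q_{\one^{(i)}}+(1-\beta_i)Q_\one\},\qquad N'_{\one^{(i)}}+N'_\one=\beta_{-i}(Q_{\one^{(i)}}+Q_\one).
\]
Two singular $2\times2$ matrices $X$ and $Z$ satisfy $\det(X+zZ)=z\det(X+Z)$. Hence, if ${\rm mi}(\cdot)$ denotes any fixed $2\times2$ minor,
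\[
{\rm mi}(N'_{\one^{(i)}})=(1-\beta_i)\,{\rm mi}(N'_{\one^{(i)}}+N'_\one).
\]
Under $\phi$, the left side vanishes, and the matrix on the right has entries $\pi_s\sum_{r\in\{\one,\one^{(i)}\}}a_{sr}a_{rs''}$. By (A1) and (A2), one of its minors is at least $(\varepsilon/2)^4$ in absolute value. Using this minor gives $|\beta_i-1|\le C|N'-N|$ when $|N'-N|$ is small.

Inverting $K_\beta$ now gives $|P'-P|\le C|N'-N|$, and the bound on $A'$ follows. The last claim follows from the identity
\[
\E_{\phi'}b(y_{i1})=\int b+P'(\theta_{i1}=1)\int b\,(f_i'-1),
\]
because $P'(\theta_{i1}=1)\ge c$.
\end{proof}

For a function $\chi$ of the $p$-values of three consecutive features, let $\bar\chi$ be its average over the $m-2$ consecutive triples. If $|\chi|\le C$ and $\phi\in\Phi_+$, then geometric mixing gives ${\rm Var}_\phi(\bar\chi)\le C/m$.

\subsection{Proof of Lemma \ref{lem:info}}

Let $\chi$ be such a function. Stationarity and the Cauchy--Schwarz inequality give
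\[
|\dot\E_\phi[v]\chi|=|\dot\E_\phi[v]\bar\chi|=|{\rm Cov}_\phi(\bar\chi,\dot\ell_\phi[v])|\le C\,\mathcal I_\phi(v,v)^{1/2}.
\]
Apply Lemma \ref{lem:inv} with $\phi'=\phi+tv$ and $b={\rm sign}(h_i)$. Divide by $t$ and let $t\downarrow0$. This gives $\|v\|_1\le C\,\mathcal I_\phi(v,v)^{1/2}$. \qed

\subsection{Proof of Lemma \ref{lem:cons}}

In this proof the constants may also depend on $\eta$.

\medskip\noindent\textbf{Step 1. A test.} We use Lemma \ref{lem:inv} with $\phi=\phi^*$. Let $\mathcal X$ consist of the products $\chi_1(s)\chi_2(s')\chi_3(s'')$ and the indicators $I(y_{i1}\le t)$. Here $t$ runs over a grid of $[0,1]$ with $O(1/\eta)$ points, on which $F_i^*$ has increments at most $\eta/8$. By that lemma and the monotonicity of distribution functions, there is a constant $\xi>0$ with the following property. If $\phi'$ has probability densities $f_i'$ and $\|\phi'-\phi^*\|>\eta/2$, then, whatever its initial law, some $\chi\in\mathcal X$ has $|\E_{\phi'}\chi-\E\chi|>2\xi$.

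Let $\Omega_0=\{\max_{\chi\in\mathcal X}|\bar\chi-\E\chi|\le\xi\}$. By Chebyshev's inequality, $\PP(\Omega_0^c)\le C/m$.

Now consider the data under such a $\phi'$. Center the $j$th term of $\bar\chi$ at its conditional mean given $s_j$. Within each residue class modulo three, the centered terms are bounded martingale differences for the filtration generated by $s_1,\dots,s_j$ and the $p$-values of the features before $j$. The average of the conditional means is the mean of $\chi$ under $\phi'$ started from the empirical law of $s_1,\dots,s_{m-2}$. On $\Omega_0$, the average of the centered terms therefore exceeds $\xi$ in absolute value for some $\chi\in\mathcal X$. Azuma's inequality gives
\begin{equation}\label{eq:test}
\PP_{\phi'}(\Omega_0)\le Ce^{-c_1m}
\end{equation}
for a constant $c_1>0$, uniformly in $\phi'$. No mixing property of $\phi'$ is needed here.

\medskip\noindent\textbf{Step 2. A small dominating family.} By Jensen's inequality and (A3),
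\[
F_i^*(t)\log\{F_i^*(t)/t\}\le\int_0^tf_i^*\log f_i^*\le1/\varepsilon+1.
\]
Hence $\PP(y_{ij}\le e^{-z})\le C/z$ for $z>0$. Let $\Omega_1$ be the event that all $p$-values exceed $e^{-m^2}$ and at most $m^{3/4}$ of them are below $e^{-\sqrt m}$. Given the states, the latter count has mean and variance at most $Cm^{1/2}$. A union bound and Chebyshev's inequality give $\PP(\Omega_1^c)\le C/m$.

Fix $\tau\in(0,\eta/4]$ with $(2n+1)\tau\le c_1/2$. On $\Omega_1$, we round $\widehat\phi$ as follows.
\begin{itemize}
\item Move each knot of $\widehat f_i$ up to the nearest point of $\{e^{-\tau k}:k=0,1,\dots\}$, and merge equal points. For large $m$, at most $2m^{3/4}$ points remain, all with $k\le m^2/\tau$.
\item Round their mixture weights up to multiples of $1/m$, and normalize. For large $m$, the resulting density $f_i'$ satisfies $\widehat f_i\le e^{2\tau}f_i'$.
\item Round the entries of $\widehat\pi$ and of each row of $\widehat A$ up to multiples of $\tau2^{-n}$, and normalize. Then $\widehat\pi\le e^\tau\pi'$ and $\widehat A\le e^\tau A'$ entrywise.
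\end{itemize}
The rounded parameter $\phi'$ lies in a non-random set of size $\exp(Cm^{3/4}\log m)$. It satisfies $\|\phi'-\widehat\phi\|\le2\tau\le\eta/2$, and at the observed data
\[
p_{\phi^*}\le p_{\widehat\phi}\le e^{(2n+1)\tau m}p_{\phi'}\le e^{c_1m/2}p_{\phi'}.
\]

\medskip\noindent\textbf{Step 3. Change of measure.} If $\|\widehat\phi-\phi^*\|>\eta$, then $\|\phi'-\phi^*\|>\eta/2$. For each fixed $\phi'$ with this property, \eqref{eq:test} gives
\[
\PP\big(\Omega_0\cap\{p_{\phi^*}\le e^{c_1m/2}p_{\phi'}\}\big)\le e^{c_1m/2}\,\PP_{\phi'}(\Omega_0)\le Ce^{-c_1m/2}.
\]
A union bound over the rounded parameters yields
\[
\PP(\|\widehat\phi-\phi^*\|>\eta)\le\PP(\Omega_0^c)+\PP(\Omega_1^c)+C\exp(Cm^{3/4}\log m-c_1m/2)\le C/m.\qquad\qed
\]

\end{document}
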